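# The Exact Order of the Error in Monte Carlo Approximations to the Posterior Density under Joint Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior density of a $d$-dimensional parameter is often approximated by averaging $n$ complete data posteriors along a run of the data augmentation algorithm. Suppose that the parameter and the missing data have a jointly log-concave posterior and that the run is stationary. We show that the expected $L^1$ error is at most a constant times $\min(1,\sqrt{\tau/n})$, where $\tau$ is an explicit function of the fractions of missing information. A matching lower bound holds if the largest fraction is at least some $\lambda>0$. The constants depend only on $d$ and, for the lower bound, on $\lambda$. Neither smoothness nor geometric ergodicity is needed. When all fractions equal $1-\delta$ with $\delta$ small, $\tau$ has order $1/\delta$ for $d=1$, $\delta^{-1}\log(1/\delta)$ for $d=2$, and $\delta^{-d/2}$ for $d\ge3$. Highest density regions of the approximation have nearly their nominal coverage when $n/\tau$ is large and coverage near zero when it is small.

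&nbsp;

In a missing data problem one can estimate the posterior density by averaging complete data posteriors over simulated values of the missing data, an idea due to Tanner and Wong (1987) and Gelfand and Smith (1990). Write $p(\theta,y)$ for the joint posterior density of the parameter $\theta\in\mathbb R^d$ and the missing data $y$, a vector of any finite dimension. The observed data are fixed and omitted from the notation. Let $H$ be the posterior distribution of $\theta$ and $h$ its density. The data augmentation algorithm draws $y_i$ from $p(y|\theta_{i-1})$ and then $\theta_i$ from $p(\theta|y_i)$, and the estimate of $h$ is

$$h_n(x)=\frac1n\sum_{i=1}^n p(x|y_i),\qquad x\in\mathbb R^d. \tag{1}$$

Throughout, $\theta_0$ has distribution $H$.

Geyer and Tierney (1992) proved that $\|h_n-h\|_1\to0$ almost surely and studied the coverage of the level sets of $h_n$. Their argument uses only ergodicity, so it cannot say how large $n$ must be. The traditional guide to such questions is the fraction of missing information (Rubin, 1987). Put

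$$\Sigma=\operatorname{var}(\theta),\qquad W=E\operatorname{var}(\theta|y),$$

and let $0<\delta_1\le\dots\le\delta_d\le1$ be the eigenvalues of $\Sigma^{-1}W$. The fractions of missing information are the numbers $1-\delta_j$. Define

$$\tau=\max\left\{\frac1{\delta_1},\ \frac{\log(e/\sqrt{\delta_2})}{\sqrt{\delta_1\delta_2}},\ \frac1{\sqrt{\delta_1\cdots\delta_d}}\right\}, \tag{2}$$

omitting the middle term if $d=1$. This paper shows that, under joint log-concavity, these second moments determine the order of the error of (1) at every run length.

Earlier quantitative work mostly concerns the mixing of the chain. Liu, Wong, and Kong (1994) relate it to the maximal correlation of $\theta$ and $y$, and show that conditioning as in (1) reduces variance. Roberts and Sahu (1997) treat normal posteriors. Ascolani, Lavenant, and Zanella (2024) bound mixing times under log-concavity with a smoothness condition, and Lee and Zhang (2024) and Ascolani and Zanella (2025) do so for particular regression models. Mixing corresponds only to the first term of (2). For independent $y_i$ and normal components of fixed variance, Goldfeld et al. (2020) bound the $L^1$ error of (1) at rate $n^{-1/2}$. The special role of dimension two is familiar from random walks (Dvoretzky and Erdős, 1951) and from kernel estimation for diffusions (Dalalyan and Reiss, 2007). We know of no earlier matching bounds for (1) that are uniform over a general class of models.

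**Theorem 1** *If $p(\theta,y)$ is log-concave in $(\theta,y)$, then for all $n\ge1$*

$$E\|h_n-h\|_1\le C_d\min\left(1,\sqrt{\tau/n}\right). \tag{3}$$

*If also $1-\delta_1\ge\lambda>0$, then for all $n\ge1$*

$$E\|h_n-h\|_1\ge c_{d,\lambda}\min\left(1,\sqrt{\tau/n}\right). \tag{4}$$

*The positive constants depend only on their subscripts.*

Some condition is needed for (4), since $h_n=h$ when $y$ and $\theta$ are independent. With a log-concave prior and a proper posterior, the theorem covers censored or grouped normal regression with known variance, logistic and probit mixed models with normal random effects of known variance, and the probit sampler of Albert and Chib (1993). In the last case, with a flat prior and design matrix $X$, the $1/\delta_j$ are the eigenvalues of $X^TX\Sigma$.

The upper bound is the hard part. In the tails, and near the edge of the support, the complete data posteriors may be far narrower than $W$ suggests and the chain far slower. We first prove a crude bound, polynomial in $\tau$. We then condition on an artificial noisy observation of $\theta$, as in stochastic localization (Eldan, 2013). This yields another log-concave problem, usually with bounded $\tau$. The exceptions are rare enough to be absorbed by a recursion.

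From now on $c$ and $C$ denote positive constants that depend only on $d$ and on any subscripts shown, and $|K|$ is the volume of a set $K$. Put $N_j=\delta_j^{-1/2}$ and $N=N_1\cdots N_d$. The theorem is invariant under affine changes of $\theta$, so we may use *standard coordinates*, in which

$$E\theta=0,\qquad W=I,\qquad \Sigma=\operatorname{diag}(N_1^2,\dots,N_d^2).$$

Write $|x|_*=\max_j|x_j|/N_j$. We use five known facts.

- (F1) Marginals of log-concave functions are log-concave (Prékopa, 1973).
- (F2) A log-concave density on $\mathbb R^d$ with mean zero and variance $I$ is at most $Ce^{-c|x|}$ everywhere and at least $c$ for $|x|\le c$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).
- (F3) Under a log-concave density, a half-space containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).
- (F4) A density that is the product of a log-concave function and a normal density with variance $I$ has variance at most $I$ (Brascamp and Lieb, 1976).
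- (F5) If $\varphi$ has average zero on a bounded convex domain $\Omega$, then $\int_\Omega|\varphi|\le C\operatorname{diam}(\Omega)\int_\Omega|\nabla\varphi|$ (Acosta and Durán, 2004).

By (F2), a log-concave density $k$ with supremum $k^*$ satisfies $\int\sqrt{kk^*}\le C$. Also, a convex body whose uniform distribution has mean zero and variance $I$ lies between balls of radii $c$ and $C$. So for the uniform distribution on any convex body $K$, the standard deviation and the least mean absolute deviation in a given direction have the order of the width of $K$ in that direction. The determinant of the variance has order $|K|^2$. If $r$ is the inradius, then $cr^d\le|K|\le Cr(\operatorname{diam}K)^{d-1}$.

We begin by slicing the complete data posteriors into convex bodies. Let $v$ be $-\log p(\theta,y)$ plus an independent standard exponential variable. Then $(\theta,y,v)$ has density $e^{-v}$ on a convex set, and given $(y,v)$ the parameter is uniform on the *slice*

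$$K=\{x:p(x,y)\ge e^{-v}\}.$$

The inradius $r$ of $K$, its width in any direction, and $|K|^{1/d}$ are concave functions of $(y,v)$. The moment bounds below are in the spirit of Berwald (1947).

**Lemma 1** *Suppose $cI\le W\le I$. Then the ball of radius $\eta$ about $\theta$ lies in $K$ with probability at least $1-C\eta$. Moreover $P(\operatorname{diam}K>t)\le Ce^{-ct}$ and*

$$E|K|^{-1-1/(2d)}\le C,\qquad Er^{-s}\le C_s\quad(0\le s<2). \tag{5}$$

PROOF. Apply (F2) to $p(\cdot|y)$. In coordinates that standardize this density, the slice contains a ball of radius $c$ with conditional probability at least $c$. Hence $cW\le E\operatorname{var}(\theta|y,v)\le W$, and the width $b_u$ of $K$ in any unit direction $u$ has $c\le Eb_u^2\le C$. By (F1), $P(b_u>t)$ is log-concave in $t$, so it is at most $Ce^{-ct}$. This bounds the diameter, and the Paley–Zygmund inequality gives $P(b_u\ge c)\ge c$.

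The function

$$A(t)=P(\theta+t\in K)=\iint\min\{p(x,y),p(x+t,y)\}\,dx\,dy$$

is even, continuous, and log-concave. It equals one at zero and vanishes at infinity. Let $\|\cdot\|$ be the norm whose unit ball is $B=\{A\ge1/e\}$. Log-concavity gives $1-\|t\|\le A(t)\le e^{1-\|t\|}$. A union bound over the vertices of a parallelepiped lying between $B$ and $CB$ gives

$$P(\theta+\eta B\not\subset K)\le C\eta. \tag{6}$$

Let $\beta_u=\max_{t\in B}u\cdot t$, so that $\|t\|\ge|u\cdot t|/\beta_u$. Then

$$C|B|\ge\int\|t\|A(t)\,dt=E\int_{K-\theta}\|t\|\,dt\ge\frac{c}{\beta_u}E(|K|b_u).$$

By (6), with probability at least $c$ we have both $b_u\ge c$ and $|K|\ge c|B|$. Thus $\beta_u\ge c$ for every $u$. So $B$ contains a ball of radius $c$, and (6) proves the first assertion.

Next consider

$$J(t)=E\big(|K|^{-1}1_{[r>t]}\big)=\iint1_{[r>t]}e^{-v}\,dy\,dv,$$

which is log-concave by (F1) and is at most $Ct^{-d}$. By what has been proved, $J(t_0)\ge c$ for a small constant $t_0$. Log-concavity gives first $J(0)\le J(t_0/2)^2/J(t_0)\le C$ and then $J(0)-J(t)\le Ct$. Hence $E(|K|^{-1}r^{-s})\le C_s$ for $s<1$. Since $|K|\ge cr^d$, the case $s=1/2$ gives the first bound in (5). Since $|K|\le Cr(\operatorname{diam}K)^{d-1}$, we also have $E\{r^{-1-s}(\operatorname{diam}K)^{1-d}\}\le C_s$. The second bound follows by Hölder's inequality. □

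**Lemma 2** *Let $k_\eta(x)$ be jointly log-concave in $x\in\mathbb R^d$ and $\eta\ge0$, and nonincreasing in $\eta$. Suppose $k=k_0$ is a probability density and $\int k_\eta\ge1-C\eta$. Then, for a constant $\eta_0>0$, the set $\{k_{\eta_0}\ge ck^*\}$ has probability at least $0.8$ under $k$. For $0<a\le1$,*

$$\int_{\{k_\eta<k/2\}}k^a\le C_a\eta\int k^a. \tag{7}$$

PROOF. Choose $\eta_0$ so that $\int k_{\eta_0}\ge0.9$. Choose $c$ so that $\int\min(k,ck^*)\le\sqrt c\int\sqrt{kk^*}\le0.1$. This proves the first assertion. The set in question is convex, so by (F3) it contains the mean, which we take as origin. For $u=\eta/\eta_0\le1/2$,

$$k_\eta(x)\ge k\Big(\frac{x}{1-u}\Big)^{1-u}(ck^*)^u\ge c^u\,k\Big(\frac x{1-u}\Big).$$

Therefore $\int(k^a-k_\eta^a)\le Cu\int k^a$, which implies (7). For larger $\eta$, (7) is trivial. □

For a square integrable function $f$ of the missing data put

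$$\mathcal D(f)=E\operatorname{var}\{f(y)|\theta\}=\int U^2,\qquad U(x)^2=h(x)\operatorname{var}\{f(y)|\theta=x\}.$$

The next lemma is a Poincaré inequality with a weakened norm. Its proof contracts toward the interior of a convex set, a device familiar from the analysis of geometric random walks (Kannan, Lovász, and Simonovits, 1997).

**Lemma 3** *For $1\le q<2$, $\ \|f-Ef\|_q\le C_qN_1\sqrt{\mathcal D(f)}$.*

PROOF. We may take $f$ bounded and use standard coordinates. Let $g(\theta)=E(f|\theta)$ and

$$k_\eta(x)=\int\inf_{|t|\le1}p(x+\eta t,y)\,dy.$$

By (F1) and Lemma 1, this family satisfies the conditions of Lemma 2 with $k=h$. If $|x'-x|\le\eta$, the integrand is dominated by both $p(x,y)$ and $p(x',y)$. The triangle inequality in the corresponding $L^2$ space gives

$$\sqrt{k_\eta(x)}\,|g(x)-g(x')|\le U(x)+U(x'). \tag{8}$$

Let $\zeta$ be independent of $\theta$ with distribution $H$ conditioned on $\{k_{\eta_0}\ge ch^*\}$, so that its density is at most $2h$. For $0\le s\le1$ put $x_s=(1-s)\theta+s\zeta$ and $\omega_s=h(\theta)^{1-s}(h^*)^s$. Note that $\omega_s$ increases with $s$. We have

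$$E\{U(x_s)^2/\omega_s\}\le C\mathcal D(f). \tag{9}$$

For $s\le1/2$ this follows from $\omega_s\ge h(\theta)$ on integrating over $\theta$ first. For $s\ge1/2$ it follows from $\omega_s\ge\sqrt{h(\theta)h^*}$ on integrating over $\zeta$ first and using $\int\sqrt{hh^*}\le C$.

For $j\ge1$ let $A_j$ be the event that $k_{2^{-j}}(\theta)\ge h(\theta)/2$ and $|\theta-\zeta|\le jN_1$. By (7) and (F2), $P(A_j^c)\le Ce^{-cj}$. On $A_j$, log-concavity gives $k_{\eta(s)}(x_s)\ge c\omega_s$, where

$$\eta(s)=(1-s)2^{-j}+s\eta_0\ge c(2^{-j}+s).$$

Divide $[0,1]$ by points $s_i$ such that $2^{-j}+s_i$ grows by the factor $1+c/(jN_1)$, shortening the last step if necessary. There are at most $Cj^2N_1$ steps, and on $A_j$ we have $|x_{s_{i+1}}-x_{s_i}|\le\eta(s_{i+1})$. Apply (8) with $x=x_{s_{i+1}}$ at each step, and then (9). This gives

$$\|\{g(\theta)-g(\zeta)\}1_{A_j}\|_2\le Cj^2N_1\sqrt{\mathcal D(f)}.$$

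Hölder's inequality on each $A_j\setminus A_{j-1}$, with $A_0$ empty, yields $\|g(\theta)-g(\zeta)\|_q\le C_qN_1\sqrt{\mathcal D(f)}$. The lemma follows because $\zeta$ is independent of $\theta$ and $\|f(y)-g(\theta)\|_2^2=\mathcal D(f)$. □

The quantity that controls the error of (1) is

$$\Lambda(D)=\sup_{\mathcal F}E\max_{f\in\mathcal F}|E(f|\theta)-Ef|,$$

where $\mathcal F$ ranges over finite families of functions with $|f|\le1$ and $\mathcal D(f)\le D$. Plainly $\Lambda(D)\le2$. Our aim is $\Lambda(D)\le C\sqrt{\tau D}$, and the crude version is as follows.

**Lemma 4** *$\Lambda(D)\le CN_1^{d+2}\sqrt D$. Also, $y\mapsto p(x|y)$ is square integrable for almost every $x$.*

PROOF. Use standard coordinates. Let $q'=2+1/(4d)$, with conjugate exponent $q<2$. Hölder's inequality with the weight $(1+|x|)^{d+1}$ gives

$$\int\big\|1_K(x)/|K|\big\|_{q'}\,dx\le C\Big[E\big\{(1+|\theta|)^{(d+1)q'}|K|^{1-q'}\big\}\Big]^{1/q'}\le CN_1^{d+1}.$$

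The last step uses Hölder's inequality again, with (5) and (F2). Since $p(x|y)=E\{1_K(x)/|K|\mid y\}$, the same bound holds for $\int\|p(x|\cdot)\|_{q'}dx$. Now apply Hölder's inequality and Lemma 3 to

$$h(x)\{E(f|\theta=x)-Ef\}=E\big[p(x|y)\{f(y)-Ef\}\big]. \tag{10}$$

Integration over $x$ completes the proof. □

We now introduce the noisy observation. In standard coordinates let $z=\theta+\xi$, where $\xi$ is an independent standard normal vector with density $\phi$. Let $\tilde h=h*\phi$ be the density of $z$. For each $z$, the conditional density of $(\theta,y)$ is log-concave. It has its own quantities $N_1(z)$, $N(z)$, $\tau_z$, $\mathcal D_z$, and $\Lambda_z$. Conditioning on $z$ does not change the distribution of $y$ given $\theta$, so

$$V(z)^2:=\tilde h(z)\mathcal D_z(f)=(\phi*U^2)(z),\qquad \int V^2=\mathcal D(f),\qquad \sup V^2\le\mathcal D(f). \tag{11}$$

We may also regard $(y,z)$ as the missing data. With probability at least $1/2$ we have $r\ge c$, $\operatorname{diam}K\le C$, and $z$ within distance $C$ of $K$. In that case the density of $\theta$ given $(y,v,z)$ is within constant factors of the uniform density on $K$. Hence $cI\le E\operatorname{var}(\theta|y,z)\le I$, and Lemma 1 applies to the enlarged problem. Call its slice $K'$ and the inradius $r'$, and put

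$$\rho(z)^2=E(r'^2|z).$$

By (F1), $\tilde h\rho^2$ is log-concave, and it is positive everywhere. By (F4),

$$I\ge\operatorname{var}(\theta|z)\ge E\{\operatorname{var}(\theta|y,z)\mid z\}\ge E(\operatorname{var}K'\mid z),$$

where $\operatorname{var}K'$ is the variance of the uniform distribution on $K'$. Since $\det^{-1/2}$ is convex on positive definite matrices, it follows that

$$\rho(z)\le C,\qquad N_1(z)\le C/\rho(z),\qquad N(z)\le CE(|K'|^{-1}\mid z). \tag{12}$$

Let $\mu$ be Lebesgue measure divided by $N$, and let $w=N\tilde h$ be the density of $z$ with respect to $\mu$. By (F2),

$$w(z)\le Ce^{-c|z|_*},\qquad\text{so}\quad\int w^a\,d\mu\le C_a\quad(a>0). \tag{13}$$

**Lemma 5** *If $0<a\le1$ and $0\le s<1+a$, then*

$$\int w^a\rho^{-s}\,d\mu\le C_{a,s}. \tag{14}$$

*With $\epsilon=1/(16d)$,*

$$E\tau_z^{1/2+\epsilon}\le C,\qquad\int\tilde h(z)^{1/2}\tau_z^{1/2+\epsilon}\,dz\le C\sqrt N. \tag{15}$$

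PROOF. For $a=1$ and $s<2$, (14) follows from (5) and Jensen's inequality. Next, the family $\tilde h(z)P(r'>\eta\mid z)$ satisfies the conditions of Lemma 2, by (F1) and Lemma 1. Where $\rho<\eta/2$ we have $P(r'>\eta\mid z)<1/2$. So (7) and (13) give $\int_{\{\rho<\eta/2\}}w^a\,d\mu\le C_a\eta$. This proves (14) for every $a$ when $s<1$. By Hölder's inequality, the set of pairs $(a,s)$ for which (14) holds is convex, and this gives the stated range.

By (2) and (12),

$$\tau_z^{1/2+\epsilon}\le C\rho(z)^{-5/4}+N(z)^{1/2+\epsilon}.$$

We must bound the integrals of this against $w\,d\mu$ and $w^{1/2}d\mu$. The first term is covered by (14). For the second, (5) and (12) give $\int wN(z)^{1+1/(2d)}d\mu\le C$. This settles the integral against $w\,d\mu$. For the other, put $t=(1/2+\epsilon)/\{1+1/(2d)\}<1/2$ and write

$$w^{1/2}N(z)^{1/2+\epsilon}=\{wN(z)^{1+1/(2d)}\}^t\,w^{1/2-t}.$$

Hölder's inequality and (13) finish the proof. □

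The three terms of (2) arise in the next lemma.

**Lemma 6** *If $\mathcal F$ is a finite family of bounded functions with $\mathcal D(f)\le D$, then*

$$E\max_{f\in\mathcal F}|E(f|z)-Ef|\le C\sqrt{\tau D}.$$

PROOF. By scaling take $D=1$. The function $\varphi_f(z)=E(f|z)$ is smooth, with gradient $\operatorname{cov}(f,\theta\mid z)$. By (F2) and (F4), the conditional third absolute central moment of $\theta$ is at most $C$. Apply Lemma 3 to the conditional problem with $q=3/2$. With (11) and (12) this gives

$$|\nabla\varphi_f|\le CN_1(z)\sqrt{\mathcal D_z(f)}\le C\sqrt N\,(w\rho^2)^{-1/2}V. \tag{16}$$

The sets $\Omega_j=\{w\rho^2>2^{-j}\}$, $j\ge1$, are open and convex, and they exhaust $\mathbb R^d$. By (12) and (13), $\Omega_j\subset\{|z|_*\le Cj\}$. Since $\int w\rho^2d\mu=Er'^2\ge c$, the same bounds give a constant $j_0$ with $\mu(\Omega_{j_0})\ge c$.

Fix $j\ge j_0$ and write $\Omega=\Omega_j$. For $z\in\Omega$, let $\Omega(z,L)$ be the part of $\Omega$ within distance $L$ of $z$. It is convex, and $|\Omega(z,2L)|\le2^d|\Omega(z,L)|$. Let $L$ run over the integer powers of two up to $\bar L$, the first that is at least $\max(1,\operatorname{diam}\Omega)$. Then $\bar L\le CjN_1$. Comparing averages over successive sets $\Omega(z,L)$ by (F5) and (16), we get

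$$|\varphi_f(z)-\operatorname{ave}_\Omega\varphi_f|\le C2^{j/2}\sqrt N\sum_{L\le\bar L}L\operatorname{ave}_{\Omega(z,L)}V.$$

The terms with $L<1$ sum to at most one, because $V\le1$. For the others use $\int V^2\le1$ and

$$\int\Big(\sum_{1\le L\le\bar L}\frac{L\,1_{\Omega(z,L)}}{|\Omega(z,L)|}\Big)^2\le2\sum_{1\le L\le L'\le\bar L}\frac{LL'}{|\Omega(z,L')|}\le4\sum_{1\le L\le\bar L}\frac{L^2}{|\Omega(z,L)|}.$$

The result is a bound that does not depend on $f$:

$$|\varphi_f(z)-\operatorname{ave}_\Omega\varphi_f|\le C2^{j/2}\gamma_j(z),\qquad\gamma_j(z)^2=N+\sum_{1\le L\le\bar L}\frac{L^2}{\mu(\Omega(z,L))}. \tag{17}$$

We need slightly more than a second moment of $\gamma_j$. Let $\beta=1+1/(2d)$, let $B'$ be the ball of radius $L/2$ about the origin, and put $\nu_L=|\Omega+B'|/|B'|$. On $\Omega+B'$ the function $\psi(x)=|\Omega\cap(x+B')|$ has average $|\Omega|/\nu_L$. By the Brunn–Minkowski inequality, $\psi^{1/d}$ is concave there. A nonnegative concave function is below $t$ times its maximum on at most a fraction $dt$ of its convex domain. Hence the average of $\psi^{1-\beta}$ is at most $C(\nu_L/|\Omega|)^{\beta-1}$. Since $|\Omega(z,L)|\ge\psi(x)$ whenever $x\in z+B'$,

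$$\int_\Omega|\Omega(z,L)|^{-\beta}dz\le\frac1{|B'|}\int_{\Omega+B'}\psi^{1-\beta}\le C\nu_L^\beta|\Omega|^{1-\beta}.$$

As $\mu(\Omega)\ge c$, the norm of $1/\mu(\Omega(\cdot,L))$ in $L^\beta(\Omega,\mu)$ is therefore at most

$$C\nu_L\le Cj^d\prod_i\max(1,N_i/L).$$

Now sum $L^2\prod_i\max(1,N_i/L)$ over $1\le L\le\bar L$, with the convention $N_i=0$ for $i>d$. The terms with $L>N_2$ total at most $Cj^2N_1^2$. Those with $N_3<L\le N_2$ each equal $N_1N_2$, and there are at most $C\log(eN_2)$ of them. Those with $L\le N_3$ are each at most $N/L$. Thus

$$\|\gamma_j\|_{L^{2\beta}(\Omega_j,\mu)}\le Cj^C\sqrt\tau. \tag{18}$$

Let $a_f$ be the average of $\varphi_f$ over $\Omega_{j_0}$, and put $Y=\max_f|\varphi_f-a_f|$. Averaging (17) over $\Omega_{j_0}$ bounds $|a_f-\operatorname{ave}_{\Omega_j}\varphi_f|$. So (17) and (18) give

$$\|Y1_{\Omega_j}\|_{L^{2\beta}(\mu)}\le Cj^C2^{j/2}\sqrt\tau.$$

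Summing over $\Omega_{j_0}$ and the shells $\Omega_j\setminus\Omega_{j-1}$, we find that $Y(w\rho^2)^{1/2+\kappa}$ has norm at most $C_\kappa\sqrt\tau$ in $L^{2\beta}(\mu)$, for every $\kappa>0$. Let $q<2$ be conjugate to $2\beta$. Then

$$EY=\int Yw\,d\mu\le C_\kappa\sqrt\tau\,\big\|w^{1/2-\kappa}\rho^{-1-2\kappa}\big\|_{L^q(\mu)}.$$

If $\kappa$ is so small that $q(1/2+3\kappa)<1$, the last norm is bounded by (14). Finally $|Ef-a_f|\le EY$ for every $f$. □

PROOF OF (3). Let $C_0$ be a constant to be chosen. Let $\Delta$ be the supremum of $\{\Lambda(D)-C_0\sqrt{\tau D}\}^+$ over all $D>0$ and all jointly log-concave problems with parameter dimension $d$. Then $0\le\Delta\le2$.

Fix a problem and a family $\mathcal F$ as in the definition of $\Lambda(D)$, and write

$$E(f|\theta)-Ef=\{E(f|z)-Ef\}+\{E(f|\theta)-E(f|z)\}.$$

Lemma 6 handles the first term. By (11), the conditional expectation given $z$ of the largest absolute second term is at most $\Lambda_z(D/\tilde h(z))$. Fix a threshold $\tau_0$. When $\tau_z\le\tau_0$, bound this by Lemma 4. Otherwise bound it by $\Delta+C_0\{\tau_zD/\tilde h(z)\}^{1/2}$. Integrating with (15), and using $N\le\tau$, we obtain

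$$\Lambda(D)\le\big(C\tau_0^{(d+2)/2}+CC_0\tau_0^{-\epsilon}\big)\sqrt{\tau D}+C\tau_0^{-1/2}\Delta,$$

where $C$ does not depend on $C_0$ or $\tau_0$. Choose $\tau_0$ so that $C\tau_0^{-\epsilon}$ and $C\tau_0^{-1/2}$ are at most $1/2$, and then take $C_0=2C\tau_0^{(d+2)/2}$. This gives $\Delta\le\Delta/2$. Hence $\Delta=0$, that is,

$$\Lambda(D)\le C_0\sqrt{\tau D}. \tag{19}$$

We pass to variances by the variational argument of Kipnis and Varadhan (1986). The transition operator $Q$ of the chain $y_i$ is self-adjoint and positive semidefinite, and $\mathcal D(f)=\langle f,(I-Q)f\rangle$. Put $F_x(y)=p(x|y)-h(x)$, which is square integrable for almost all $x$ by Lemma 4.

Let $s(x)$ be the supremum of $|\langle F_x,f\rangle|$ over $\{f\in L^2:\mathcal D(f)\le1\}$. Truncation does not increase $\mathcal D$, so one countable family of bounded functions gives this supremum for all such $x$. Apply (10) and (19) to small multiples of its finite subfamilies. Monotone convergence then gives $\int s\le C_0\sqrt\tau$.

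The function $G_m=\sum_{i=0}^{m-1}Q^iF_x$ satisfies

$$\mathcal D(G_m)\le\langle F_x,G_m\rangle\le s(x)\sqrt{\mathcal D(G_m)}.$$

Therefore $\sigma(x)^2:=\sum_{i\ge0}\langle F_x,Q^iF_x\rangle\le s(x)^2$, and

$$\int\sigma(x)\,dx\le C_0\sqrt\tau. \tag{20}$$

The autocovariances are nonnegative, so $\operatorname{var}h_n(x)\le2\sigma(x)^2/n$. Since $Eh_n(x)=h(x)$ and $\|h_n-h\|_1\le2$, (3) follows. □

One use of (1) is the calculation of highest posterior density regions (Wei and Tanner, 1990). For $0<\alpha<1$, let $S_n$ be a measurably chosen set of least volume with $\int_{S_n}h_n=1-\alpha$. Apart from ties, it is a level set of $h_n$. Its actual coverage is $H(S_n)$. The next theorem shows that this coverage passes from nearly zero to nearly nominal at run lengths of order $\tau$. It is also the first step toward (4).

**Theorem 2** *If $p(\theta,y)$ is log-concave in $(\theta,y)$, then for all $n\ge1$*

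$$E|H(S_n)-(1-\alpha)|\le C_d\sqrt{\tau/n},\qquad EH(S_n)\le\frac{C_d}{\alpha}(n/\tau)^{1/(d+2)},$$

*and*

$$E\|h_n-h\|_1\ge2-C_d(n/\tau)^{1/(d+2)}. \tag{21}$$

PROOF. The first bound follows from (3). For the others we may suppose $n\le\tau$ and use standard coordinates. We show that $h_n$ is concentrated on a set of small volume.

The chain $\theta_i$ is reversible, and for square integrable $g$

$$E\max_{i\le n}g(\theta_i)^2\le CEg(\theta_0)^2+CnE\{g(\theta_1)-g(\theta_0)\}^2. \tag{22}$$

This follows from the decomposition of Lyons and Zheng (1988). The increment $g(\theta_{i+1})-g(\theta_{i-1})$ is the difference of the forward and backward martingale increments $g(\theta_{i\pm1})-E\{g(\theta_{i\pm1})|\theta_i\}$. Each has second moment at most $E\{g(\theta_1)-g(\theta_0)\}^2$. Summation and Doob's inequality bound the maximum of $\{g(\theta_{i+1})+g(\theta_i)\}^2$. The maximum of $\{g(\theta_{i+1})-g(\theta_i)\}^2$ is at most the sum of these squares.

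Let $R\ge1$, let $\pi$ be the projection on the first $k$ coordinates, and let $T_k\subset\mathbb R^k$ be the union of the balls of radius $R$ about $\pi\theta_1,\dots,\pi\theta_n$. Suppose $\chi$ is Lipschitz, has compact support, and equals one on the ball of radius $R$ about zero. Apply (22) to $g(\theta)=\chi(\pi\theta-a)$ and integrate over $a\in\mathbb R^k$. Since $E|\theta_1-\theta_0|^2=2d$,

$$E|T_k|\le C\int(\chi^2+n|\nabla\chi|^2).$$

For $k=1$, let $\chi$ fall linearly to zero over a distance $R\sqrt n$. For $k=2$, let it fall linearly in $\log|x|$, reaching zero at radius $R(2n)^{1/4}$. For $k=d$, simply add the volumes of the balls. We obtain

$$E|T_1|\le CR\sqrt n,\qquad E|T_2|\le CR^2n/\log(2n),\qquad|T_d|\le CR^dn.$$

Take $k=1$, $2$, or $d$ according as the first, second, or third term of (2) is largest, and put $T=\{x:|x|_*\le R,\ \pi x\in T_k\}$. Then

$$E|T|\le\frac{(2R)^{d-k}N}{N_1\cdots N_k}E|T_k|\le CR^dN\sqrt{n/\tau}.$$

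In the second case we have used $\log(e\tau)/\log(2n)\le C\sqrt{\tau/n}$. Chebyshev's inequality, applied to a fresh draw from $p(\cdot|y_i)$ and to its difference from $\theta_i$, gives $E\int_{T^c}h_n\le3d/R^2$.

By (F2), $h^*\le C/N$. With $R=(\tau/n)^{1/(2d+4)}$, both $h^*E|T|$ and $E\int_{T^c}h_n$ are at most $C(n/\tau)^{1/(d+2)}$. This proves (21). If $\int_{T^c}h_n\le\alpha$, then $|S_n|\le|T|$, and so $H(S_n)\le h^*|T|$. Markov's inequality gives the remaining bound. □

PROOF OF (4). Constants may now depend on $\lambda$. Write $e(n)=E\|h_n-h\|_1$. We first find $n_0$ with $c\tau\le n_0\le\tau$ and $e(n_0)\ge c$. If $\tau$ exceeds a large constant, (21) provides it. Otherwise take $n_0=1$. Let $t(\theta)$ be the first standard coordinate divided by $N_1$, and let $\bar t(y)=E(t|y)$. The Cauchy–Schwarz inequality and $Et^4\le C$ give

$$\lambda\le E\bar t^{\,2}=E\int\bar t(y)\,t(x)F_x(y)\,dx\le C\sqrt{e(1)}.$$

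It remains to show that after time $n_0$ the error falls no faster than $n^{-1/2}$. Fix $x$ with $\sigma(x)<\infty$. By the spectral theorem, the functions $G_m$ defined above are Cauchy for the seminorm $\sqrt{\mathcal D}$, and $\mathcal D(G_m)\le\sigma(x)^2$. They have mean zero, so by Lemma 3 they converge in $L^1$ to a function $G$ with

$$(I-Q)G=F_x,\qquad\|G\|_1\le CN_1\sigma(x).$$

Put $g(\theta)=E(G|\theta)$ and

$$X_i=F_x(y_i)+g(\theta_i)-g(\theta_{i-1})=\{G(y_i)-g(\theta_{i-1})\}+\{g(\theta_i)-QG(y_i)\}.$$

These are stationary martingale differences. With $G_m$ in place of $G$, each term in braces has second moment at most $\mathcal D(G_m)$. So $\|X_i\|_2\le2\sigma(x)$ by Fatou's lemma.

Let $Z_n=\sum_{i\le n}F_x(y_i)$ and $M_n=\sum_{i\le n}X_i=Z_n+g(\theta_n)-g(\theta_0)$. Reversing the sequence $\theta_0,y_1,\dots,y_n,\theta_n$ preserves its distribution and changes $M_n$ into $2Z_n-M_n$. Hence

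$$E|Z_n|\le E|M_n|\le E|Z_n|+CN_1\sigma(x).$$

Let $n\ge n_0$ and $\ell=\lfloor n/n_0\rfloor$. We use Burkholder's inequality, then the Cauchy–Schwarz inequality over $\ell$ blocks, and then Davis's inequality (see Burkholder, 1973):

$$\|M_n\|_{3/2}\ge cE\Big(\sum_{i\le n}X_i^2\Big)^{1/2}\ge c\sqrt\ell\,E\Big(\sum_{i\le n_0}X_i^2\Big)^{1/2}\ge c\sqrt\ell\,E|M_{n_0}|.$$

Since $\|M_n\|_{3/2}\le\|M_n\|_1^{1/3}\|M_n\|_2^{2/3}$, it follows that

$$c\sqrt\ell\,E|Z_{n_0}|\le\{E|Z_n|+CN_1\sigma(x)\}^{1/3}\{\sqrt n\,\sigma(x)\}^{2/3}.$$

Integrate over $x$, using Hölder's inequality, (20), and $N_1\le\sqrt\tau$. The left side becomes $c\sqrt\ell\,n_0e(n_0)\ge c\sqrt{n\tau}$, and we obtain

$$ne(n)+C\tau\ge c\sqrt{n\tau}.$$

This proves (4) for $n\ge C_1\tau$, with $C_1$ a large constant. For smaller $n$, choose an integer $m$ with $C_1\tau\le mn\le2C_1\tau$. Stationarity and the triangle inequality give $e(n)\ge e(mn)\ge c$. □

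Gelfand and Smith obtained their $y_i$ from independent runs, whereas (1) uses a single run. In three or more dimensions the dependence often costs only a constant factor.

**Corollary** *Suppose both hypotheses of Theorem 1 hold and the third term of (2) is at least $\tau/b$. Then for every $n$ the expected $L^1$ error of (1) is at most $C_{d,\lambda}\sqrt b$ times what it would be with $n$ exact independent draws of the missing data.*

PROOF. Let $e'(n)$ be the expected error with independent draws. The case $k=d$ in the proof of Theorem 2 used only the distribution of each pair $(y_i,\theta_i)$. So (21) holds for $e'$ with $N$ in place of $\tau$. As before, $e'(n_0)\ge c$ for some $n_0$ between $cN$ and $N$. For independent summands, the Marcinkiewicz–Zygmund inequality gives $E|Z_n|\ge c\sqrt\ell\,E|Z_{n_0}|$ directly. Treating small $n$ as above, we get $e'(n)\ge c\min(1,\sqrt{N/n})$. Compare this with (3). □

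The corollary applies with bounded $b$ whenever $d\ge3$ and the ratios of the $\delta_j$ are bounded, however small the $\delta_j$ may be.

The theorems apply to chains with no spectral gap. Take $p(\theta,y)$ proportional to $\exp\{-\theta^2/(1-|\theta-y|)\}$ on $|\theta-y|<1$, which is log-concave. As $R\to\infty$, $P(\theta>R)$ has order $e^{-R^2}R^{-3}$, while the probability that $R$ lies between $\theta$ and $y$ is $O(e^{-R^2}R^{-4})$. So the stationary probability of leaving $\{\theta>R\}$ in one step, given a start there, tends to zero.

Log-concavity of $h$ alone is not enough. Let $\theta$ be standard normal and let $y$ be $|\theta|$ plus a small normal error. Then $E(\theta|y)=0$ and $\tau=1$, yet for fixed $n$ the error of (1) tends to 2 as the noise vanishes.

The upper bound (3) extends to a starting density at most $Mh$, at the cost of a factor $M$. We have not treated arbitrary starting points, or samplers in which the conditional draws are replaced by Metropolis steps. We have also not tracked the dependence of the constants on $d$. The results therefore concern a parameter of fixed dimension, with any amount of observed and missing data.
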